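# A First-Derivative Proof of Asymptotic Normality for Regression with Kernel Error Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the main result of Yuan & De Gooijer (2006), that the maximizer of the delete-one kernel likelihood of regression residuals is asymptotically normal with the efficient variance. The proof differentiates the likelihood only once and uses no U-statistic theory. The printed hypotheses of that result turn out to be incompatible, so we work under relaxed ones that can be met. We assume a smooth identifiable mean function on compact sets, a compactly supported and absolutely continuous error density with finite Fisher information, and a condition that excludes isolated residuals. The original kernel class and bandwidth range, $h\to0$ and $nh^4\to\infty$, are kept, and the estimator is not trimmed. As in the original proof, the residuals are untransformed. An example shows that the conclusion can fail for transformed residuals.

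**Key words:** Fisher information, kernel likelihood, Morrey's inequality, nonlinear regression, semiparametric model, Wilks property.

**Running Heading:** A first-derivative proof for kernel errors

## 1 Introduction

Suppose that we have independent and identically distributed observations from

$$Y_i=g(\theta^*,X_i)+\epsilon_i,\qquad (i=1,\ldots,n),\tag{1}$$

where $g$ is known, $\theta^*\in\Theta\subset\mathbb R^k$, and $\epsilon_i$ is independent of $X_i$ with unknown density $f$. Yuan & De Gooijer (2006), hereafter YG, estimate $\theta^*$ by maximizing a likelihood in which $f$ is replaced by a kernel estimate computed from the residuals. Their main result, Theorem 3, says that this maximum likelihood estimate (MLE) satisfies

$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{D}N(0,J^{-1}),\qquad J=I\,\Omega_g.\tag{2}$$

Here $\psi=f'/f$, $I=E\psi^2(\epsilon)$ and $\Omega_g=\operatorname{Var}g^{[1]}(\theta^*,X)$, with $g^{[j]}$ the $j$-th derivative in $\theta$.

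YG split the Hessian of the log-likelihood into four multiple sums and study their uniform limits by reverse martingales and exponential inequalities. For the score they use a U-statistic projection, a variance calculation for the degenerate part, and a Lindeberg argument.

We replace both analyses by one estimate. The gradient of the log-likelihood is a weighted sum of the centered vectors $g^{[1]}(\theta,X_i)$, with weights that depend only on the residuals. Given the residuals, these vectors are independent and nearly centered. Mean-square approximation of the weights, with no rate, therefore controls the gradient at each fixed $\theta$. Morrey's inequality turns this pointwise control into a uniform quadratic expansion.

The hypotheses need some care. YG's conditions (A3), (A5), (A6) and (B4) cannot hold together (Proposition 2). Their theorem as printed is thus true but empty, and we make no use of this fact. We prove (2) under conditions (C1)–(C5) of Section 3, which drop (A6), relax (B4), and can be satisfied for every kernel and bandwidth sequence that YG allow. Like their proof, ours concerns untransformed residuals; Remark 2 shows why.

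Section 2 defines the estimator and discusses earlier work. Section 3 gives the conditions and proves consistency. Section 4 proves (2) and the Wilks property, and Section 5 concludes. Three lemmas are proved in the Appendix.

## 2 Semiparametric kernel regression

### 2.1 The method

Let $K$ be a kernel and $h=h_n$ a bandwidth. For $z\in\mathbb R^n$ put

$$u_{ij}=\frac{z_i-z_j}{h},\qquad S_i=\sum_{j\ne i}K(u_{ij}),\qquad \hat f_i=\frac{S_i}{(n-1)h}.$$

Unless stated otherwise, functions of $z$ are evaluated at the residuals

$$Z_i=Y_i-g(\theta,X_i)=\epsilon_i-\Delta_\theta(X_i),\qquad \Delta_\theta=g(\theta,\cdot)-g(\theta^*,\cdot).$$

Their common density is $f_\theta(y)=Ef(y+\Delta_\theta(X))$. The MLE $\hat\theta_n$ is any measurable maximizer over $\Theta$ of

$$L_n(\theta)=\frac1n\sum_i\log\hat f_i .$$

Since $L_n$ may equal $-\infty$, the proof works with a majorant. For a constant $0<c\le1/2$ let $B(u)=(c^2-u^2)_+^2$, so that $B\le c$ and $\int B<1/2$. Define

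$$S_i^+=\max\Big\{S_i,\ \sum_{j=1}^nB(u_{ij})\Big\},\qquad \hat f_i^+=\frac{S_i^+}{(n-1)h},\qquad L_n^+(\theta)=\frac1n\sum_i\log\hat f_i^+ .$$

As $S_i^+\ge B(0)>0$, the function $z\mapsto\sum_j\log S_j^+$ is Lipschitz. Let $a_i$ be its right partial derivative in $z_i$.

The function is unchanged by a common shift of the $z_i$, so $\sum_ia_i=0$ wherever it is differentiable. By Rademacher's theorem this covers almost every $z$. The residual vector has a density, and hence for each $\theta$, almost surely (a.s.),

$$n\nabla L_n^+(\theta)=-\sum_ia_iD_i(\theta),\qquad D_i(\theta)=g^{[1]}(\theta,X_i)-Eg^{[1]}(\theta,X).\tag{3}$$

### 2.2 Some related methods

Two recent papers are closest to YG. Liu & Mu (2026) remark that a rigorous normality proof for such estimators had been lacking. Their theorem for the profiled estimator concerns linear impulse response systems. It assumes a higher-order kernel and a density that has seven derivatives and is bounded away from zero on its support.

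Xu *et al.* (2026) study a kernel likelihood with a floor, in a single-index model with Gaussian design and Gaussian-mixture errors. They also use the weights $a_i$, the identity $\sum a_i=0$ and conditional centering. Their expansion, like that of YG, passes through uniform convergence of the Hessian.

Several other ingredients have precedents. The sufficiency of mean-square consistent scores is familiar from rank tests and one-step estimators (Hájek, 1962; Bickel, 1982). Schick (1987) and Forrester *et al.* (2003) avoid sample splitting, the latter by conditioning. Identification through the entropy of the residuals underlies Wolsztynski *et al.* (2005). Control of likelihood fields through moments and embedding inequalities is found in Ibragimov & Has'minskii (1981) and Yoshida (2011). Lemma 1 uses a covering argument in the style of Stone (1977) and an inequality of Glaeser (1963). The passage from a quadratic expansion to its maximizer follows Pollard (1985).

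Our contribution is to combine conditioning at each $\theta$ with Morrey's inequality, so that mean-square approximation suffices for the global maximizer as well.

## 3 Consistency

We work under the following conditions.

**(C1)** $K$ is a symmetric probability density with a Lipschitz derivative on $\mathbb R$ and compact support. Rescaling $h$, we take the support inside $[-1,1]$.

**(C2)** $h\to0$ and $nh^4\to\infty$.

**(C3)** $\Theta$ and the support $\mathcal X$ of $X$ are compact, and $\theta^*$ is interior to $\Theta$. The functions $g,g^{[1]},g^{[2]}$ are jointly continuous for $\theta$ in a neighborhood of $\Theta$ and $x\in\mathcal X$. The matrix $\Omega_g$ is nonsingular, and $\Delta_\theta(X)$ is not a.s. constant when $\theta\ne\theta^*$.

**(C4)** $f$ has compact support, is absolutely continuous on $\mathbb R$, and $0<I<\infty$.

**(C5)** For some $0<c\le1/2$, with probability tending to one,
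$$S_i\ge c\,\#\{j:|u_{ij}|\le c\}\quad\text{for all }i\text{ and all }\|\theta-\theta^*\|\le ch.$$

The count in (C5) includes $j=i$. We use the same $c$ to define $B$. Then

$$L_n\le L_n^+\ \text{everywhere, with equality for }\|\theta-\theta^*\|\le ch\text{ on the event in (C5).}\tag{4}$$

**Remark 1:** These conditions compare with those of YG as follows.

- (C1) follows from their (A1) and (B2), and (C2) is their (B3).
- (C3) collects their (A4), (A7) and (A8), the compact parameter set of their consistency theorem, and their convention that no parameter cancels from the residual differences. The last two serve only to prove consistency.
- (C4) consists of their (A5), (A10) and the first-order part of (A3), read on the whole line. Their Lemma 1 uses that reading when it expands $f$ across the ends of its support.
- (C5) replaces (A6) and (B4). When the support is an interval, (B4) puts $f$ in the case $\alpha=0$ of Proposition 1(ii), so (C5) is a relaxation of (B4).

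The role of (C5) is to exclude isolated residuals. A single error at distance more than $h$ from all the others makes the likelihood vanish at $\theta^*$.

**Remark 2:** YG also allow residuals $r(Y_i-g(\theta,X_i))$ for a nonlinear $r$, although they write their proofs for the identity. That likelihood lacks a Jacobian, and (2) can fail for it. Take $g(\theta,x)=\theta$, $r(v)=e^v$, and both $K$ and $f$ proportional to $(1-u^2)_+^3$. The residual differences are $e^{-\theta}(e^{Y_i}-e^{Y_j})$, so the likelihood is strictly increasing in $\theta$ wherever it is positive. It is therefore maximized at the right end of $\Theta$, whatever $\theta^*$ is. With YG's logistic $r$ and $\Theta=\mathbb R$, the supremum is approached only as $|\theta|\to\infty$.

We use four standard facts.

**(F1)** For independent centered $\xi_i$ with $|\xi_i|\le b$ and total variance at most $v$, Bernstein's inequality gives
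$$P\Big(\Big|\sum\xi_i\Big|>x\Big)\le2\exp\{-x^2/(2v+2bx/3)\}.$$
For $|\xi|\le1$, Hoeffding's lemma gives $Ee^{\lambda\xi}\le\exp(\lambda E\xi+\lambda^2/2)$. See Boucheron *et al.* (2013, Ch. 2).

**(F2)** Averages of uniformly bounded i.i.d. random functions, continuous on a compact parameter set, converge uniformly to their mean a.s. (Jennrich, 1969).

**(F3)** If $p$ is an absolutely continuous density with finite Fisher information, then $\sqrt p$ is absolutely continuous. Its derivative is a.e. $p'/(2\sqrt p)$ where $p>0$, and zero elsewhere. To see this, differentiate $\sqrt{p+\gamma}$ and let $\gamma\downarrow0$.

**(F4)** If $R$ is Lipschitz on the ball $\|t\|\le\tau$ in $\mathbb R^k$ and $\nu>k$, Morrey's inequality (Evans & Gariepy, 1992, §4.5) gives
$$\sup_{\|t\|\le\tau}|R(t)-R(0)|\le C_{k,\nu}\,\tau\Big(\tau^{-k}\int_{\|t\|\le\tau}\|\nabla R\|^\nu dt\Big)^{1/\nu}.$$

Below, $C$ and the constants in $O(\cdot)$ depend only on the model, $K$ and $c$. In particular, they do not depend on the quantities $\eta$ and $\phi$ introduced later. Fix $M$ such that every $f_\theta$ is bounded by $M$ and supported in $[-M,M]$.

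### 3.1 Consistency of the pseudo-likelihood

Let $L(\theta)=\int f_\theta\log f_\theta$.

**Theorem 1.** *Under (C1)–(C4), $\sup_{\theta\in\Theta}|L_n^+(\theta)-L(\theta)|\to0$ a.s.*

**Proof:** For $H=K$ and $H=B$ we have, a.s. and uniformly in $(y,\theta)\in[-M,M]\times\Theta$,

$$\frac1{nh}\sum_jH\Big(\frac{y-Z_j}h\Big)\to f_\theta(y)\int H .$$

Indeed, the means converge uniformly because $f$ is uniformly continuous. The left side is $Ch^{-2}$-Lipschitz, so it is enough to consider a $1/n$-net, which has polynomially many points. At each point a deviation $\gamma<1$ from the mean has probability at most $2\exp(-\gamma^2nh/C)$ by (F1), and the Borel–Cantelli lemma applies.

Since $\int B<1$, it follows that $\max_i|\hat f_i^+-f_\theta(Z_i)|\to0$ uniformly in $\theta$. By (F2), for each $\gamma>0$,

$$\frac1n\sum_i\log(\hat f_i^++\gamma)\to\int f_\theta\log(f_\theta+\gamma)\quad\text{uniformly, a.s.}$$

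Deleting $\gamma$ changes the left side by at most $\gamma h\sum_i1/S_i^+\le C\gamma$, by Lemma 1(i). It changes the right side by at most $2M\gamma$. Now let $\gamma\to0$. ∎

### 3.2 Consistency of the MLE

**Theorem 2.** *Under (C1)–(C5), $\hat\theta_n\to\theta^*$ in probability.*

**Proof:** Jensen's inequality for the strictly convex function $x\log x$ gives

$$L(\theta)\le\int E(f\log f)(y+\Delta_\theta(X))\,dy=L(\theta^*).$$

Equality requires almost all the translates $f(\cdot+\Delta_\theta(X))$ to coincide. A density is not periodic, so $\Delta_\theta(X)$ is then constant and $\theta=\theta^*$. Thus the continuous function $L$ has a unique maximizer on the compact set $\Theta$. By (4), with probability tending to one,

$$L_n^+(\hat\theta_n)\ge L_n(\hat\theta_n)\ge L_n(\theta^*)=L_n^+(\theta^*).$$

Theorem 1 completes the proof. ∎

The next two propositions concern the hypotheses only. They are not used in the proofs of the theorems.

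**Proposition 1.** *Under (C1)–(C3), each of the following implies (C5):*

*(i) $K(0)>0$ and $\max_i\min_{j\ne i}|\epsilon_i-\epsilon_j|=o_P(h)$.*

*(ii) The support of $f$ is an interval $[y_-,y_+]$, on which $f(y)$ lies between two positive multiples of $\{(y-y_-)(y_+-y)\}^\alpha$ for some $0\le\alpha\le3$.*

**Proof:** For $\|\theta-\theta^*\|\le ch$, each $u_{ij}$ differs from its value at $\theta^*$ by at most $Cc$. In this proof $C$ does not depend on $c$.

(i) Choose $\kappa>0$ with $K\ge\kappa$ on $[-\kappa,\kappa]$, and take $c\le\kappa/2$ small. With probability tending to one, all the counts $N_i=\#\{j:|u_{ij}|\le\kappa\}$ are at least 2. Then $S_i\ge\kappa(N_i-1)\ge cN_i$.

(ii) Choose $u_0>\kappa>0$ with $K\ge\kappa$ on $[u_0-\kappa,u_0+\kappa]$. Divide the support into equal cells of length between $\kappa h/4$ and $\kappa h/2$. The $m$-th cell from the nearer end has probability of exact order $h(mh)^\alpha$. By Chebyshev's inequality, all cell counts are within a factor 2 of their means, except with probability at most

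$$C\sum_m\frac1{nh(mh)^3}\le \frac{C}{nh^4}\to0.$$

Cells a bounded number of steps apart then have comparable counts. One of the points $\epsilon_i\pm u_0h$ lies in the support. For small $c$, every error in its cell contributes at least $\kappa$ to $S_i$. Hence $S_i\ge C^{-1}\#\{j:|\epsilon_j-\epsilon_i|\le h\}$, which gives (C5) for small $c$. ∎

**Remark 3:** The densities proportional to $(1-y^2)_+^\alpha$, $1<\alpha\le3$, satisfy (C4) and (C5) for all kernels and bandwidths in (C1) and (C2). Also, for any compactly supported $f$, the maximal gap in (i) tends to zero a.s., because each cell of positive probability in a finite partition eventually holds two errors. So if $K(0)>0$, every density in (C4) satisfies (C5) when $h\to0$ slowly enough.

We now turn to YG's conditions. There $f$ denotes the density of $r(\epsilon)$, and $f_n$ is its ordinary kernel estimate. They assume that the support of $f$ is compact (A5), and that on the support $f''$ exists (A3), $|f'|\le Cf$ (B4), and $|f_n-f|=o(f_n)$ uniformly a.s. (A6).

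**Proposition 2.** *For a symmetric, compactly supported kernel and $h\to0$, these four conditions are incompatible. This holds if derivatives are two-sided. It also holds if the support is a finite union of intervals and derivatives are one-sided at the end points.*

**Proof:** In the first case $|f'|\le Cf$ on all of $\mathbb R$. Since $f$ vanishes somewhere, Gronwall's inequality gives $f\equiv0$.

In the second case the same inequality gives $f(y_+)>0$ at the largest point $y_+$ of the support. By symmetry of the kernel, $Ef_n(y_+)\to f(y_+)/2$. But (A6) gives $f_n(y_+)\to f(y_+)$ a.s., contrary to Fatou's lemma. If end points are excluded from (A6), use $y_+-h^2$ instead. ∎

## 4 Asymptotic Normality and Wilks Property

### 4.1 Asymptotic normality of the MLE

Put $V_n=-n^{-1/2}\sum_i\psi(\epsilon_i)D_i(\theta^*)$. The ordinary central limit theorem gives $V_n\xrightarrow{D}N(0,J)$.

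**Theorem 3.** *Under (C1)–(C5),*

$$\sqrt n(\hat\theta_n-\theta^*)=J^{-1}V_n+o_P(1)\xrightarrow{D}N(0,J^{-1}).$$

**Proof:** Write $\theta=\theta^*+t/\sqrt n$ and define $R_n$ by

$$n\{L_n^+(\theta)-L_n^+(\theta^*)\}=t^\top V_n-\tfrac12t^\top Jt+R_n(t).\tag{5}$$

It is enough to prove that, for every $\delta_n\to0$ with $\delta_n\sqrt n\ge1$,

$$\sup_{\|t\|\le\delta_n\sqrt n}\frac{|R_n(t)|}{(1+\|t\|)^2}\xrightarrow{P}0.\tag{6}$$

To see this, let $\hat t=\sqrt n(\hat\theta_n-\theta^*)$, $t^\circ=J^{-1}V_n$ and $\theta^\circ=\theta^*+t^\circ/\sqrt n$. Since $\theta^\circ-\theta^*=o_P(h)$, (4) gives $L_n^+(\hat\theta_n)\ge L_n^+(\theta^\circ)$ with probability tending to one. By Theorem 2, (6) applies at $\hat t$ if $\delta_n\to0$ slowly enough. Completing the square in (5) then yields

$$\tfrac12(\hat t-t^\circ)^\top J(\hat t-t^\circ)\le R_n(\hat t)-R_n(t^\circ)=o_P(1)\,(1+\|\hat t-t^\circ\|^2).$$

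Hence $\hat t-t^\circ=o_P(1)$, as claimed.

We now prove (6). Fix $0<\eta<1$, and choose a compactly supported $C^1$ function $\phi$ with $E\{\psi(\epsilon)-\phi(\epsilon)\}^2\le\eta^2/4$. By (3), for each $t$, a.s.,

$$\nabla R_n(t)=\Big[Jt-V_n-\frac1{\sqrt n}\sum_i\phi(Z_i)D_i(\theta)\Big]-\frac1{\sqrt n}\sum_id_iD_i(\theta),\qquad d_i=a_i-\phi(Z_i).\tag{7}$$

*The bracket in (7).* This term involves no kernel. The $\theta$-derivative of $\phi(Z_i)D_i(\theta)$ is bounded and uniformly continuous. By independence and integration by parts, its mean at $\theta^*$ is

$$-E\phi'(\epsilon)\,\Omega_g=E\{\phi(\epsilon)\psi(\epsilon)\}\,\Omega_g=J+O(\eta).$$

By the law of large numbers, there is an event $\mathcal E_n$, of probability tending to one, on which the $t$-derivative of the bracket is $O(\eta)$ throughout $\|t\|\le\delta_n\sqrt n$. At $t=0$ the bracket equals $n^{-1/2}\sum_i(\psi-\phi)(\epsilon_i)D_i(\theta^*)$. Write its norm as $\eta W_0$, so that $EW_0^2\le C$. On $\mathcal E_n$ the bracket thus has norm at most $C\eta(W_0+\|t\|)$.

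*The last sum in (7).* Since $f_\theta'(y)=Ef'(y+\Delta_\theta(X))$, we have $(f_\theta'/f_\theta)(Z)=E\{\psi(\epsilon)\mid Z\}$. Therefore, for large $n$ and $\|\theta-\theta^*\|\le\delta_n$,

$$\int(f_\theta'/f_\theta-\phi)^2f_\theta\le E\{\psi(\epsilon)-\phi(Z)\}^2\le\eta^2.$$

By Lemma 2, $\|d\|\le C\eta\sqrt n$ outside an event $\mathcal F_t$ of probability at most $\exp(-n^{1/5})$.

The vector $v=d/\|d\|$, taken to be zero if $d=0$, is a function of the residuals. Lemma 3, applied to each coordinate of $D_i(\theta)$ after scaling, gives

$$\Big\|\sum_iv_iD_i(\theta)\Big\|\le C\{1+\|t\|+W_1(t)\},$$

where $W_1(t)\ge0$ and each of its moments is bounded uniformly in $n$, $t$ and $\eta$. On $\mathcal F_t$ we use instead the bound $\|d\|\le C\sqrt n/h\le Cn$ from Lemma 1(ii).

Put $W(t)=W_1(t)+n\eta^{-1}1_{\mathcal F_t}$ and $\nu=k+1$. Then $EW(t)^\nu\le C$ for large $n$. By Fubini's theorem, a.s. on $\mathcal E_n$,

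$$\|\nabla R_n(t)\|\le C\eta\{1+\|t\|+W_0+W(t)\}\quad\text{for a.e. }\|t\|\le\delta_n\sqrt n.\tag{8}$$

*Uniformity.* Define $U_n\ge0$ by

$$U_n^\nu=\int_{\|t\|\le\delta_n\sqrt n}\Big(\frac{W(t)}{1+\|t\|}\Big)^\nu dt .$$

Because $\nu>k$, we have $EU_n^\nu\le C$. Since $R_n(0)=0$, (F4) and (8) show that on $\mathcal E_n$, simultaneously for all $1\le\tau\le\delta_n\sqrt n$,

$$\sup_{\|t\|\le\tau}|R_n(t)|\le C\eta\,\tau^2(1+W_0+U_n).$$

On $\mathcal E_n$, the supremum in (6) is therefore bounded by a random variable with mean at most $C\eta$. As $\eta$ is arbitrary, (6) follows. ∎

### 4.2 Wilks property

Let $\Theta_0$ be the intersection of $\Theta$ with an affine subspace of dimension $k_0<k$, and let $\hat\theta_{n,0}$ maximize $L_n$ over $\Theta_0$.

**Theorem 4.** *Under (C1)–(C5), if $\theta^*\in\Theta_0$, then*
$$2n\{L_n(\hat\theta_n)-L_n(\hat\theta_{n,0})\}\xrightarrow{D}\chi^2_{k-k_0}.$$

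**Proof:** Apply Theorem 3 to the full model and to the submodel. Both maximizers lie within $O_P(n^{-1/2})$ of $\theta^*$, and up to $o_P(1)$ they maximize the quadratic in (5) over the respective spaces. By (4)–(6), the statistic equals

$$\|J^{-1/2}V_n\|^2-\|\Pi J^{-1/2}V_n\|^2+o_P(1),$$

where $\Pi$ is a fixed orthogonal projection of rank $k_0$. The vector $J^{-1/2}V_n$ is asymptotically standard normal. ∎

## 5 Discussion

The influence function in Theorem 3 is $-J^{-1}\psi(\epsilon)D(\theta^*)$. This is the efficient influence function for model (1) with $f$ unknown (Bickel *et al.*, 1993).

The curvature $J$ is obtained by differentiating the fixed function $\phi$. For this reason no Hessian of the kernel likelihood and no second derivative of $f$ appear in the proof.

Condition (C5) enters only through (4). Hence a maximizer of $L_n^+$, which can itself be computed from the data, satisfies Theorem 3 under (C1)–(C4) alone. Error densities with jumps or with unbounded support are covered neither here nor by the hypotheses of YG.

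## Appendix

Conditions (C1)–(C4) are in force throughout.

**Lemma 1.** *The following hold for every $z\in\mathbb R^n$.*

*(i) For every $y$, $\sum_{i:|z_i-y|\le h}1/S_i^+\le C$.*

*(ii) For a set $\mathcal A$ of indices, let $\bar{\mathcal A}=\{j:|z_j-z_i|\le h\text{ for some }i\in\mathcal A\}$. Then $\sum_{i\in\mathcal A}a_i^2\le Ch^{-2}\,\#\bar{\mathcal A}$.*

**Proof:** (i) Cut $[y-h,y+h]$ into a bounded number of pieces of length at most $ch/2$. If a piece holds $N$ points, each has $S_i^+\ge NB(c/2)$. So each piece contributes at most $1/B(c/2)$.

(ii) For $H=K$ or $B$ we have $0\le H(u+x)\le H(u)+xH'(u)+Cx^2$ for all $x$, and hence $H'^2\le CH$.

The right derivative of a maximum of two smooth functions is that of a branch attaining the maximum. By (i), the terms $\log S_j^+$ with $j\ne i$ therefore contribute at most $C/h$ to $|a_i|$ in total. Let $N_i=\#\{j:|z_j-z_i|\le h\}$. By $H'^2\le CH$ and the Cauchy–Schwarz inequality, the term $\log S_i^+$ contributes at most $Ch^{-1}(N_i/S_i^+)^{1/2}$. Thus

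$$h^2\sum_{i\in\mathcal A}a_i^2\le C\,\#\mathcal A+C\sum_{j\in\bar{\mathcal A}}\ \sum_{i:|z_i-z_j|\le h}\frac1{S_i^+}\le C\,\#\bar{\mathcal A}.\qquad∎$$

**Lemma 2.** *Let $0<\eta<1$, and let $\phi$ be $C^1$ with compact support. For $n\ge n_0(\eta,\phi)$ and every $\theta$ with $\int(f_\theta'/f_\theta-\phi)^2f_\theta\le\eta^2$,*

$$P\Big(\sum_i\{a_i-\phi(Z_i)\}^2>Cn\eta^2\Big)\le\exp(-n^{1/5}).$$

**Proof:** Write $p=f_\theta$, $s=\sqrt p$ and $\rho=s'-\phi s/2$. By (F3), $\int\rho^2\le\eta^2/4$. For $m=2,3$ put

$$w_m(y)=\eta+\frac1h\int_{y-mh}^{y+mh}|\rho|,\qquad e_m(y)=\frac{w_m(y)}{s(y)}\in(0,\infty].$$

By the Cauchy–Schwarz inequality, $Ee_3^2(Z)\le\int_{-M}^Mw_3^2\le C\eta^2$. Also $e_2\ge\eta/\sqrt M$, so for large $n$ we have $h\phi^2\le e_2$ and $h|\phi|\le1$.

Solving the linear equation $s'=\phi s/2+\rho$ from the point $y$ gives, for large $n$,

$$s(y+u)=s(y)\{1+u\phi(y)/2\}+O(hw_2(y)),\qquad |u|\le2h.\tag{9}$$

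Here the second-order terms of the integrating factor are absorbed by $h\eta\le hw_2(y)$. Call an index $i$ *good* if $he_2(Z_i)\le c_1$, where $c_1\le1$ is a small constant fixed below.

*Good indices.* Let $i$ be good, and write $y=Z_i$ and $e=e_2(y)$. Squaring (9) gives

$$p(y+u)=p(y)\{1+u\phi(y)+O(he)\},\qquad |u|\le2h.$$

Let $|Z_j-y|\le h$, where $j=i$ is allowed, and let $H$ be one of $K$, $B$, $K'$, $|K'|$ and $uK'(u)$. Given $Z_i$ and $Z_j$, the variables $H(u_{jl})$, $l\ne i,j$, are independent and bounded. Each has mean $h\int H(u)p(Z_j-hu)du$ and variance at most $Chp(y)$.

Apply (F1) with $x=\eta nh^2s(y)$. Since $s(y)\ge\eta h$, we have $\eta^2nh^3\le x\le nhp(y)$, and also $x/(nh)\le p(y)he$. Hence, except with conditional probability $2\exp(-\eta^2nh^3/C)$,

$$\frac1{(n-1)h\,p(y)}\sum_{l\ne j}H(u_{jl})=\int H(u)\{1+(Z_j-y-hu)\phi(y)\}du+O(he).\tag{10}$$

Including or omitting the terms $l=i,j$ does not affect (10), because $x\to\infty$. Since $nh^3\ge n^{1/4}$ for large $n$, (10) holds for all such $i,j,H$ at once, except with probability $10n^2\exp(-\eta^2n^{1/4}/C)$. We work on this event.

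With $H=K$, (10) reads $\hat f_j=p(y)\{1-hu_{ij}\phi(y)+O(he)\}$. Compare this with the case $H=B$, recalling that $\int B<1/2$. If $c_1$ is small enough, then $\hat f_j\ge p(y)/2$ and $S_j>\sum_lB(u_{jl})$ for all these $j$. So the floor is inactive in every term that depends on $z_i$. As $K'$ is odd,

$$a_i=\frac1{(n-1)h^2}\sum_{j\ne i}K'(u_{ij})\Big(\frac1{\hat f_i}+\frac1{\hat f_j}\Big)=\frac1{(n-1)h^2p(y)}\sum_{j\ne i}K'(u_{ij})\{2+hu_{ij}\phi(y)+O(he)\}.$$

Now use (10) with $j=i$ for $K'$, $uK'$ and $|K'|$. Since $\int K'=\int u^2K'=0$ and $\int uK'=-1$, we obtain

$$a_i=2\phi(y)-\phi(y)+O(e)=\phi(Z_i)+O(e_2(Z_i)).\tag{11}$$

*The other indices.* If $i$ is not good, then $s(Z_i)\le Chw_2(Z_i)$. For $|Z_j-Z_i|\le h$, (9) gives $s(Z_j)\le Chw_2(Z_i)\le Chw_3(Z_j)$. That is,

$$h^{-1}\le Ce_3(Z_j).\tag{12}$$

*Summation.* Use (11) for the good indices. For the others use Lemma 1(ii), (12) and $|\phi|\le1/h$. This gives

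$$\sum_i\{a_i-\phi(Z_i)\}^2\le C\sum_j\zeta_j,\qquad \zeta_j=\min\{e_3^2(Z_j),h^{-2}\}.$$

The $\zeta_j$ are independent, lie in $[0,h^{-2}]$ and have mean at most $C\eta^2$. By (F1), their sum is at most $Cn\eta^2$ except with probability $2\exp(-\eta^2nh^2/C)$. For large $n$, the two exceptional probabilities add up to less than $\exp(-n^{1/5})$. ∎

**Lemma 3.** *Fix $\theta\in\Theta$ and put $\lambda=1+\sqrt n\|\theta-\theta^*\|$. Let $|\xi|\le1$ with $E\xi(X)=0$, and let $v\in\mathbb R^n$ be a measurable function of $(Z_1,\ldots,Z_n)$ with $\|v\|\le1$. Then $T=\sum_iv_i\xi(X_i)$ satisfies*

$$E\exp\{(|T|-C\lambda)_+\}\le3 .$$

**Proof:** Let $m(y)=E\{\xi(X)\mid Z=y\}$ and $\sigma=\sqrt{f(y+\Delta_\theta(X))}$, so that $E\sigma^2=f_\theta(y)$. Since $E\xi=0$,

$$f_\theta(y)m(y)=E(\xi\sigma^2)=E\{\xi(\sigma-E\sigma)(\sigma+E\sigma)\}.$$

The Cauchy–Schwarz inequality gives

$$f_\theta(y)m^2(y)\le4\operatorname{Var}\sigma\le4E\{\sigma-\sqrt{f(y)}\}^2.$$

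By (F3), a shift by $\Delta$ moves $\sqrt f$ by at most $|\Delta|\sqrt I/2$ in $L^2$. Integrating over $y$, we get

$$Em^2(Z)\le I\,E\Delta_\theta^2(X)\le C\lambda^2/n .$$

Given all the residuals, $v$ is fixed and the $\xi(X_i)$ are independent with means $m(Z_i)$. By Hoeffding's lemma,

$$E(e^{\pm\lambda T}\mid Z_1,\ldots,Z_n)\le\prod_i\exp\{\lambda|v_im(Z_i)|+\lambda^2v_i^2/2\}\le e^{\lambda^2}\prod_ie^{m^2(Z_i)/2}.$$

As $e^{x/2}\le1+x$ on $[0,1]$, it follows that

$$Ee^{\lambda|T|}\le2\exp\{\lambda^2+nEm^2(Z)\}\le2e^{C\lambda^2}.$$

Finally, apply the inequality $e^{x_+}\le1+e^{\lambda x}$, valid for $\lambda\ge1$, with $x=|T|-C\lambda$. ∎
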